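# The HJB Equation of Peng's Forward-Backward Control Problem with Costs of Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the optimal value of Peng's control problem for decoupled forward-backward stochastic differential equations (FBSDEs) by one Hamilton-Jacobi-Bellman (HJB) equation. The dynamics are Lipschitz, and the costs are locally Lipschitz with at most quadratic growth, also in $Z$. The costs must become coercive after an Itô transformation, which is automatic for bounded control sets. No convexity, ellipticity or controllability is assumed. As a function of the forward and backward states, the value may be nonconvex, and it may be finite only on an unknown set with empty interior. We introduce a subsolution test that minimizes in the backward variable and maximizes in the others. With this test we prove a comparison principle, and we show that the value is the unique viscosity solution in a quadratic growth class. No condition is imposed on the boundary of its domain. The value is also the supremum of smooth subsolutions, which gives a necessary and sufficient verification theorem.

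## 1 Introduction

Consider the controlled system

$$
\begin{aligned}
dX_s&=\mu(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dB_s, & X_t&=x,\\
dY_s&=-h(s,X_s,Y_s,Z_s,u_s)\,ds+Z_s\,dB_s, & Y_T&=\Phi(X_T),
\end{aligned}\tag{1.1}
$$

and the optimal value

$$
v(t,x)=\inf_{u(\cdot)}\mathbb E\Big[\int_t^T f(s,X_s,Y_s,Z_s,u_s)\,ds+G(X_T)+\gamma(Y_t)\Big].\tag{1.2}
$$

Peng (1993) proved a maximum principle for problems of this form. Xu and Yang (2022) asked for the corresponding partial differential equation (PDE). They absorb $\gamma$ into the running cost by Itô's formula and derive a system in $(t,x)$, assuming that one feedback $u^*(t,x)$ is optimal for all initial pairs. That assumption fails in general (Wang, Yong and Zhou 2022), and their system then need not describe (1.2). Huang (2026) meets a related obstacle, the lack of a flow property.

The transformation of Xu and Yang adds the term $-\frac12\operatorname{tr}(z^\top\gamma_{yy}z)$ to $f$. A class of costs that is stable under it must therefore allow quadratic growth in $z$. This growth is also customary for the maximum principle, and it occurs in the mean-variance and linear-quadratic models.

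Quadratic growth changes the nature of the problem. If $f$ is Lipschitz, the cost is one more component of a Lipschitz backward equation (BSDE), and the closed set of attainable initial values is convex. Karnam, Ma and Zhang (2017) describe such sets as zero sets of an auxiliary value function. İşeri and Zhang (2023) describe them by a set-valued HJB equation, provided that they are smooth and have nonempty interior. Convexity holds because $Y$ can be randomized in a short time at almost no cost. Under a quadratic cost, randomization has a price and convexity can fail. In Section 5.2, both convex duality and Lipschitz truncation of the cost give the wrong value.

We regard $y=Y_t$ as a state and $Z$ as a control, as in Ma and Yong (1995) and Yong (2010). This leads formally to

$$
\inf_{u,z}\{\mathcal D^{u,z}V+f\}=0,\qquad
V(T,x,y)=\begin{cases}G(x),&y=\Phi(x),\\+\infty,&y\ne\Phi(x),\end{cases}\tag{1.3}
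$$

where $\mathcal D^{u,z}$ is the generator of $(t,X,Y)$. The difficulty is uniqueness. The control $z$ is unbounded, the Hamiltonian is singular, and $V$ is infinite outside an unknown set that may be a nonsmooth graph.

Equations of this kind were derived by Bouchard, Elie and Imbert (2010) and Bouchard and Nutz (2012). The former treat the boundary of the domain under smoothness assumptions. Comparison theorems for finite solutions of related equations with unbounded controls are due to Da Lio and Ley (2006) and Bouveret and Chassagneux (2018). For compact control sets and bounded semicontinuous costs, Goreac and Serea (2011) identify relaxed values as extremal semisolutions. To our knowledge, no general uniqueness theorem is available for (1.3).

We prove four results under Assumptions 1–3 below. These require Lipschitz dynamics, costs of at most quadratic growth, and coercivity up to an Itô transformation.

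**(i)** The lower semicontinuous value $V(t,x,y)$ satisfies a dynamic programming principle (DPP), and $v=\inf_y(\gamma+V)$ for every continuous $\gamma$. No optimal control is assumed to exist.

**(ii)** We define viscosity solutions with values in $(-\infty,+\infty]$. In a quadratic growth class, they obey a comparison principle and $V$ is the only solution. For finite continuous functions in this class, our subsolution test is equivalent to the usual one.

**(iii)** The function $V$ is the supremum of smooth subsolutions. Hence every optimal control can be certified by a sequence of Itô transformations depending on $(t,x,y)$.

**(iv)** The growth of $f$ in $z$ gives a sharp bound on the failure of convexity of $V$ in $y$.

The process $Y$ may have any dimension, and $\sigma$ may be controlled and degenerate. Several ideas come from earlier work. Testing both inequalities at minima goes back to the first-order theory of Barron and Jensen (1990) and Frankowska (1993), which rests on reversing trajectories. Here the solvability of the BSDE replaces time reversal. Our regularization resembles the saddle approximations of Attouch and Wets (1983). Normalizing the Bellman equation and shaking its coefficients are devices of Krylov (1980, 2000). Duality with smooth subsolutions originates, for diffusions, in Fleming and Vermes (1989).

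Section 2 states the assumptions and proves the DPP. Section 3 develops the viscosity theory. Section 4 returns to (1.2), Section 5 gives examples, and Section 6 concludes.

## 2 A Framework in the Augmented Space

Let $B$ be an $m$-dimensional Brownian motion, and let $U$ be a nonempty closed subset of a Euclidean space. For $x\in\mathbb R^d$, $y\in\mathbb R^n$, $z\in\mathbb R^{n\times m}$ and $u\in U$, write

$$
\xi=(x,y),\quad a=(u,z),\quad\theta=(x,y,z),\quad
\langle\xi\rangle^2=1+|\xi|^2,\quad N=1+|\xi|^2+|a|^2 .
$$

Set $b=\binom{\mu}{-h}$, $\Sigma=\binom{\sigma}{z}$ and

$$
\mathcal D^a\varphi=\partial_t\varphi+b\cdot D\varphi+\tfrac12\operatorname{tr}(\Sigma^\top D^2\varphi\,\Sigma).
$$

A control $a(\cdot)=(u,Z)$ on $[t,T]$ is *admissible* if it is square integrable and progressively measurable for the augmented filtration of $B_\cdot-B_t$. Its state $\xi_s=(X_s,Y_s)$ solves the forward equation $d\xi_s=b\,ds+\Sigma\,dB_s$ with $\xi_t=\xi$. For a terminal cost $\Psi$ and $t<T$, define

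$$
\begin{gathered}
J(t,\xi;a)=\mathbb E\Big[\int_t^Tf(s,\xi_s,a_s)\,ds+\Psi(\xi_T)\Big],\\
V_0(t,\xi)=\inf_aJ(t,\xi;a),\qquad V(t,x,y)=\liminf_{y'\to y}V_0(t,x,y').
\end{gathered}
$$

The lower limit includes $y'=y$. Peng's problem corresponds to

$$
\Psi(x,y)=G(x)\ \text{ if }y=\Phi(x),\qquad\Psi(x,y)=+\infty\ \text{ otherwise}.\tag{2.1}
$$

**Assumption 1.** The functions $\mu,\sigma,h,f$ are continuous. There are a constant $L$ and a modulus $\omega$ such that, for $g\in\{\mu,\sigma,h\}$ and $N=N(\theta,u)$,

$$
\begin{aligned}
|g|&\le L\sqrt N, & |g(t,\theta,u)-g(t',\theta',u)|&\le L|\theta-\theta'|+\omega(|t-t'|)\sqrt N,\\
|f|&\le LN, & |f(t,\theta,u)-f(t',\theta',u)|&\le L(\sqrt N+|\theta-\theta'|)|\theta-\theta'|+\omega(|t-t'|)N.
\end{aligned}
$$

**Assumption 2.** The function $\Psi:\mathbb R^{d+n}\to(-\infty,+\infty]$ is lower semicontinuous (lsc) and finite somewhere. There is a Borel map $\Pi$ such that, whenever $\Psi(x,y)<\infty$ and $x'\in\mathbb R^d$, the point $y'=\Pi(x,y,x')$ satisfies

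$$
|y'-y|\le L|x'-x|,\qquad\Psi(x',y')\le\Psi(x,y)+L(\langle\xi\rangle+|x'-x|)|x'-x|.
$$

For (2.1) we always assume that $\Phi$ is Lipschitz and that $|G(x)-G(x')|\le C(1+|x|+|x'|)|x-x'|$. Assumption 2 then holds with $\Pi=\Phi(x')$.

**Assumption 3.** There are $c>0$ and a quadratic polynomial $\psi(t,\cdot)$, with coefficients smooth on $[0,T]$, such that

$$
f+\mathcal D^a\psi\ge cN,\qquad\Psi-\psi(T,\cdot)\ge c\langle\xi\rangle^2 .
$$

We shall also use functions $\varphi(t,\xi,\eta)$ of a parameter $\eta\in\mathbb R^p$ that moves by $d\eta=\alpha\,dt+\beta\,dB$. We write $\mathcal D^{a;\alpha,\beta}$ for the generator of $(t,\xi,\eta)$. It is given by the formula for $\mathcal D^a$, with $\binom b\alpha$ and $\binom\Sigma\beta$ in place of $b$ and $\Sigma$.

**Lemma 1.** *Let Assumption 1 hold. There is $\nu>0$ such that, for every sufficiently large $M$, the function*

$$
q(t,\xi,\xi')=e^{\nu t}|y-y'|^2-Me^{-\nu t}|x-x'|^2,
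$$

*with parameter $\eta=\xi'$, satisfies*

$$
\mathcal D^{(u,z);\alpha,\beta}q\ge\tfrac14|\theta-\theta'|^2-C_ME^2\tag{2.2}
$$

*for all $u,z,z',\alpha,\beta$. Here $\theta'=(\xi',z')$ and $E=|\alpha-b(t,\xi',u,z')|+|\beta-\Sigma(t,\xi',u,z')|$.*

**Proof.** Write $\Delta\theta=\theta-\theta'$. The two terms of $q$ contribute at least $e^{\nu t}I_1$ and $Me^{-\nu t}I_2$, where

$$
\begin{aligned}
I_1&=\nu|\Delta y|^2-2|\Delta y|(L|\Delta\theta|+E)+\tfrac12|\Delta z|^2-E^2,\\
I_2&=\nu|\Delta x|^2-2|\Delta x|(L|\Delta x|+E)-(L|\Delta x|+E)^2 .
\end{aligned}
$$

For $\nu=4L^2+2L+3$, Young's inequality gives

$$
I_1\ge|\Delta y|^2+\tfrac14|\Delta z|^2-|\Delta x|^2-2E^2,\qquad I_2\ge|\Delta x|^2-3E^2 .
$$

It suffices to take $Me^{-\nu T}\ge e^{\nu T}+1$. $\square$

**Lemma 2.** *Let Assumption 1 hold, and let $\Psi$ be given by (2.1). Then Assumption 3 holds in each of the following cases:*

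*(a) $U$ is bounded;*

*(b) $f\ge c_0|u|^2-C(1+|\theta|)$ with $c_0>0$, and $G\ge-C(1+|x|)$.*

**Proof.** Put $\psi_0=q(\cdot,\cdot,0)$. Taking $z',\alpha,\beta$ equal to zero in (2.2) gives $\mathcal D^a\psi_0\ge\frac14|\theta|^2-C(1+|u|^2)$. For large $M$ we also have $-\psi_0(T,x,\Phi(x))\ge|x|^2-C$. Take $\psi=k\psi_0+k'(t-T-1)$, with $k$ large in case (a) and $k>0$ small in case (b), and then take $k'$ large. $\square$

**Normalization.** Assumptions 1–3 are in force from now on. By Itô's formula, $V-\psi$ is the value for the costs $f+\mathcal D^a\psi$ and $\Psi-\psi(T,\cdot)$. These costs still satisfy Assumptions 1 and 2, and all definitions below respect this change. In the proofs of Sections 2 and 3 we may therefore assume that

$$
\psi=0,\qquad f\ge cN,\qquad\Psi\ge c\langle\xi\rangle^2.\tag{2.3}
$$

### 2.1 Dynamic programming principle

We use the standard existence results and $L^2$ estimates for Lipschitz SDEs and BSDEs (Pardoux and Peng 1990). Although $V$ is discontinuous, a change of $(t,x)$ can be compensated by a change of $y$.

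**Lemma 3.** *Assume (2.3). Then $V\ge0$ and $\inf_y\{V(t,x,y)+|y|^2\}\le C\langle x\rangle^2$. Moreover, let $t,t'<T$ satisfy $\rho:=\frac{T-t}{T-t'}\in[\frac12,2]$, and put $e=\omega(|t-t'|)+|\rho-1|$. If $V(t,x,y)<\infty$, then for every $x'$ there is $y'$ with*

$$
\begin{gathered}
|y'-y|\le C\varpi,\qquad\sqrt{V(t',x',y')}\le\sqrt{V(t,x,y)}+C\varpi,\\
\text{where }\ \varpi=|x-x'|+e\sqrt{V(t,x,y)} .
\end{gathered}\tag{2.4}
$$

*In particular, $V$ is jointly lsc on $[0,T)\times\mathbb R^{d+n}$.*

**Proof.** For the upper bound, fix $\xi_0$ with $\Psi(\xi_0)<\infty$. Use a constant $u$ and solve the BSDE with terminal value $\Pi(\xi_0,X_T)$.

Now let $(X,Y,Z,u)$ start from $(t,x)$ and have finite cost $J$. By (2.3), $\mathbb E\langle\xi_T\rangle^2+\mathbb E\int_t^TN\,ds\le J/c$. Put

$$
\kappa(s)=T-\rho(T-s),\qquad B'_s=\rho^{-1/2}(B_{\kappa(s)}-B_t),\qquad s\in[t',T].
$$

The processes $(X_\kappa,Y_\kappa,\sqrt\rho\,Z_\kappa,u_\kappa)$ solve the state equations driven by $B'$, up to errors in the coefficients of $L^2$ norm at most $Ce\sqrt J$.

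Let $X'$ solve the exact SDE from $(t',x')$ with control $u_\kappa$. Let $(Y',Z')$ solve the exact BSDE with terminal value $\Pi(X_T,Y_T,X'_T)$, and let $J'$ be the resulting cost. The $L^2$ estimates and Assumptions 1 and 2 give

$$
|Y'_{t'}-Y_t|\le C(|x-x'|+e\sqrt J),\qquad\sqrt{J'}\le\sqrt J+C(|x-x'|+e\sqrt J).\tag{2.5}
$$

The value does not depend on the choice of Brownian motion. Apply (2.5) along a sequence with $Y_t\to y$ and $J\to V(t,x,y)$, and let $y'$ be a limit point of $Y'_{t'}$. This proves (2.4). Joint lower semicontinuity follows from (2.4) and lower semicontinuity in $y$. $\square$

**Theorem 1.** *Let $t<T$, let $a$ be admissible, and let $\tau$ be a stopping time with values in $[t,T]$.*

*(i) With the convention $V(T,\cdot)=\Psi$,*

$$
\mathbb E\Big[\int_\tau^Tf\,ds+\Psi(\xi_T)\,\Big|\,\mathcal F_\tau\Big]\ge V(\tau,\xi_\tau).
$$

*(ii) If $\tau\le T'$ for a constant $T'<T$, then*

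$$
V(t,\xi)\le\mathbb E\Big[\int_t^\tau f\,ds+V(\tau,\xi_\tau)\Big].\tag{2.6}
$$

*Consequently, for $\tau$ as in (ii),*

$$
V(t,x,y)=\liminf_{y'\to y}\ \inf_a\ \mathbb E\Big[\int_t^\tau f\,ds+V(\tau,\xi^{t,x,y',a}_\tau)\Big].
$$

**Proof.** (i) Conditionally on $\mathcal F_\tau$, the future has the law of the system started at $(\tau,\xi_\tau)$ with the shifted control. This is the pseudo-Markov property (Claisse, Talay and Tan 2016). The conditional cost is thus at least $V_0\ge V$.

(ii) We may assume that $\mathbb EV(\tau,\xi_\tau)<\infty$. Round $\tau$ up to a stopping time $\tau'<T$ on a finite grid of small mesh $\varepsilon$, and use a fixed value of $u$ on $(\tau,\tau']$. For each grid time $s$, choose countably many trajectories of finite cost on $[s,T]$ whose initial points and costs $(x_i,y_i,J_i)$ are dense among all such triples.

By (2.4), on $\{\tau'=s\}$ there is a first index $i$ such that

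$$
|x_i-X_s|\le\varepsilon,\qquad|y_i-Y_\tau|\le R_\varepsilon,\qquad\sqrt{J_i}\le\sqrt{V(\tau,\xi_\tau)}+R_\varepsilon,
$$

where

$$
R_\varepsilon=\varepsilon+C|X_{\tau'}-X_\tau|+C(\omega(\varepsilon)+\varepsilon)\sqrt{V(\tau,\xi_\tau)}\longrightarrow0\quad\text{in }L^2 .
$$

This index is $\mathcal F_s$-measurable. After time $s$, use the $i$-th trajectory, moved to the starting point $X_s$ by the construction behind (2.5) with $e=0$. Its backward value $Y'_{\tau'}$ tends to $Y_\tau$ in $L^2$. Its expected cost is at most $\mathbb EV(\tau,\xi_\tau)+o(1)$, so its control is square integrable by (2.3).

Extend $(Y',Z')$ to $[t,\tau']$ by solving the BSDE. By the $L^2$ estimate, its distance from $(Y_{\cdot\wedge\tau},Z\mathbf 1_{[t,\tau]})$ on this interval tends to zero. Hence $Y'_t\to y$, and the total cost is at most the right side of (2.6) plus $o(1)$. This proves (2.6). The last formula follows from (i), (ii) and the definition of $V$. $\square$

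### 2.2 The HJB equation and smooth subsolutions

Since $a$ is unbounded, we write (1.3) in the normalized form

$$
\inf_{a}\frac{\mathcal D^aw+f(t,\xi,a)}{1+|a|^2}=0,\qquad w(T,\cdot)=\Psi.\tag{2.7}
$$

For smooth $w$, Assumption 1 makes the quotient continuous in $(t,\xi)$, uniformly in $a$.

Let $\mathcal S$ be the set of smooth functions $\varphi$ on $[0,T]\times\mathbb R^{d+n}$ such that $\varphi-\psi$ has compact support, $\mathcal D^a\varphi+f\ge0$ for all $a$, and $\varphi(T,\cdot)\le\Psi$. For $\varphi\in\mathcal S$, Itô's formula gives

$$
J(t,\xi;a)-\varphi(t,\xi)=\mathbb E\Big[\int_t^T(f+\mathcal D^{a_s}\varphi)\,ds+\Psi(\xi_T)-\varphi(T,\xi_T)\Big]\ge0.\tag{2.8}
$$

Thus $\varphi\le V$. We call $\varphi$ *strict* if $\mathcal D^a\varphi+f\ge c'N$ for some $c'>0$.

## 3 Viscosity Solution

The usual subsolution test of Crandall, Ishii and Lions (1992) cannot determine $V$.

**Example 1.** Let $U$ be a single point, and let $\Psi$ be given by (2.1). Then $V$ is finite only on the graph of $g(t,x)=Y_t^{t,x}$. No smooth function touches $V$ from above, and the same is true of $V+(T-t)$. Both functions pass the usual test vacuously, and both have the same terminal behavior.

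### 3.1 Definition

Let $\mathcal W$ be the class of functions $w:[0,T)\times\mathbb R^{d+n}\to(-\infty,+\infty]$ such that, for some constant $C_w$,

$$
w-\psi\ge-C_w,\qquad\inf_y\{(w-\psi)(t,x,y)+|y|^2\}\le C_w\langle x\rangle^2 .
$$

Local extrema at $t=0$ and $t=T$ are understood relative to $[0,T]$.

**Definition 1.** Let $w\in\mathcal W$ be lsc, and let $w_*$ be its extension to $t=T$ by lower limits. We call $w$ a *supersolution* of (2.7) if the following holds. Suppose that $\varphi$ is smooth and that $w_*-\varphi$ has a finite local minimum at $(t_0,\xi_0)$, where $t_0<T$ or $w_*(T,\xi_0)<\Psi(\xi_0)$. Then

$$
\inf_a\frac{\mathcal D^a\varphi+f}{1+|a|^2}(t_0,\xi_0)\le0 .
$$

The terminal condition is relaxed because unbounded controls can lower the cost in an arbitrarily short time.

**Definition 2.** Let $w\in\mathcal W$ be lsc in $y$. We call $w$ a *subsolution* of (2.7) if two conditions hold.

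(i) Put $w(T,\cdot)=\Psi$. If $(t_j,x_j)\to(t,x)$ in $[0,T]\times\mathbb R^d$ and $y\in\mathbb R^n$, then there are $y_j\to y$ with $\limsup_jw(t_j,x_j,y_j)\le w(t,x,y)$.

(ii) Let $\varphi(t,x,y,\eta)$ be smooth, with $\eta$ of any dimension, and let $K\subset\mathbb R^n$ be a closed ball. Suppose that

$$
\mathfrak m(t,x,\eta)=\min_{y\in K}\{w(t,x,y)-\varphi(t,x,y,\eta)\}
$$

has a finite local maximum at $(t_0,x_0,\eta_0)$, with $t_0<T$. Suppose also that the set $K_0$ of minimizers at this point lies in the interior of $K$. Then, for all $u,\alpha,\beta$,

$$
\sup_{y\in\operatorname{conv}K_0}\ \sup_z\ \frac{\mathcal D^{(u,z);\alpha,\beta}\varphi(t_0,x_0,y,\eta_0)+f(t_0,x_0,y,z,u)}{1+|z|^2}\ge0.\tag{3.1}
$$

A *viscosity solution* is both a subsolution and a supersolution.

Condition (i) replaces upper semicontinuity and contains the terminal condition. Condition (ii) detects domains with empty interior, because it minimizes in $y$. When the minimizer is unique, (3.1) is an inequality at one point.

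### 3.2 Existence

**Theorem 2.** *Under Assumptions 1–3, $V$ is a viscosity solution of (2.7).*

**Proof.** By Lemma 3, $V$ is lsc and belongs to $\mathcal W$.

**Step 1: supersolution.** Suppose that Definition 1 fails at $(t_0,\xi_0)$. We may assume that the minimum is strict and equal to zero. Choose a small cylinder $O$ around this point on which $\mathcal D^a\varphi+f\ge0$ for all $a$. For some $c_0>0$, we have $V\ge\varphi+c_0$ wherever a trajectory can leave $O$ before $T$. If $t_0=T$, lower semicontinuity of $\Psi$ lets us also assume that $\Psi\ge\varphi(T,\cdot)+c_0$ on the top of $O$.

Start at $(t,\xi)\in O$ with $t<T$ and any admissible control. Stop on leaving $O$ or at $T$. Theorem 1(i) and Itô's formula give $J(t,\xi;a)\ge\varphi(t,\xi)+c_0$. Hence $V_*(t_0,\xi_0)\ge\varphi(t_0,\xi_0)+c_0$, a contradiction.

**Step 2: condition (i).** For $t<T$, use (2.4). For $t_j=t=T$, use Assumption 2. If $t_j<T=t$ and $\Psi(x,y)<\infty$, start from $(t_j,x_j)$ with a constant $u$ and terminal value $\Pi(x,y,X_T)$. Then $Y_{t_j}\to y$ and $\mathbb E\int_{t_j}^T|Z|^2ds\to0$. The cost is at most $\Psi(x,y)+o(1)$.

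**Step 3: condition (ii).** Let $\mathfrak m_0$ be the value of the local maximum, and suppose that (3.1) fails for some $u,\alpha,\beta$. There are $r,\delta>0$ and a small compact neighborhood $O$ of $(t_0,x_0,\eta_0)$ such that $\mathfrak m\le\mathfrak m_0$ on $O$ and

$$
\mathcal D^{(u,z);\alpha,\beta}\varphi+f\le-\delta\tag{3.2}
$$

for all $z$, all $(t,x,\eta)\in O$, and all $y$ within distance $2r$ of $\operatorname{conv}K_0$. We may assume that all these $y$ belong to $K$.

Since $V$ is jointly lsc and $\mathfrak m\le\mathfrak m_0$, every limit of minimizers as $(t,x,\eta)\to(t_0,x_0,\eta_0)$ belongs to $K_0$. After shrinking $O$, all minimizers are therefore within distance $r$ of $K_0$.

Run $X$ from $(t_0,x_0)$ with the constant control $u$, and put $\eta_s=\eta_0+\alpha(s-t_0)+\beta(B_s-B_{t_0})$. Let $\tau$ be the minimum of $t_0+\varepsilon$ and the exit time of $(s,X_s,\eta_s)$ from the interior of $O$. An lsc function has a Borel selection of minimizers over a compact set (Bertsekas and Shreve 1978, Proposition 7.33). Let $Y_\tau$ be such a minimizer at $(\tau,X_\tau,\eta_\tau)$, and solve the BSDE on $[t_0,\tau]$ with this terminal value.

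The data are bounded, so $|Y_s|^2+\mathbb E_s\int_s^\tau|Z|^2\le C$ for $s\le\tau$. It follows that $|Y_s-\mathbb E_sY_\tau|\le C\sqrt\varepsilon$. For small $\varepsilon$, the process $Y$ thus stays within distance $2r$ of $\operatorname{conv}K_0$. By (2.6), Itô's formula and (3.2),

$$
\begin{aligned}
\mathfrak m_0&\le V(t_0,x_0,Y_{t_0})-\varphi(t_0,x_0,Y_{t_0},\eta_0)\\
&\le\mathbb E\big[\mathfrak m(\tau,X_\tau,\eta_\tau)-\delta(\tau-t_0)\big]<\mathfrak m_0 .
\end{aligned}
$$

This is a contradiction. $\square$

### 3.3 Comparison and uniqueness

The main step replaces an arbitrary subsolution by smooth ones.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $w\ge\psi$ be a subsolution. For every $(\bar t,\bar\xi)$ with $\bar t<T$,*

$$
w(\bar t,\bar\xi)\le\sup\{\varphi(\bar t,\bar\xi):\varphi\in\mathcal S\text{ is strict}\}.
$$

**Proof.** Assume (2.3), and put $w(T,\cdot)=\Psi$. Constants may depend on $w$ and $\bar t$, but not on the parameters $k,r,R$ below.

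**Step 1: saddle convolution.** With $q$ from Lemma 1 and $k\ge1$, define

$$
w_k(t,\xi')=\sup_x\ \min_y\ \{w(t,x,y)+kq(t,\xi,\xi')\}.
$$

Fix $M$ large. By the growth condition in $\mathcal W$, the inner minimum is at most $Ck\langle\xi'\rangle^2-k|x-x'|^2$. It is nonnegative at $x=x'$. Only points with $|x|+|y|\le C\langle\xi'\rangle$ therefore matter. It follows that $w_k$ is locally Lipschitz in $\xi'$, with

$$
0\le w_k\le Ck\langle\xi'\rangle^2,\qquad|Dw_k|\le Ck\langle\xi'\rangle.\tag{3.3}
$$

By Definition 2(i), the inner minimum is upper semicontinuous (usc) in $(t,x,\xi')$. Hence the supremum is attained, and $w_k$ is usc on $[0,T]\times\mathbb R^{d+n}$. Taking $x=x'$ and using lower semicontinuity in $y$, we obtain

$$
w_k(t,x',y')\ge\min_y\{w(t,x',y)+k|y-y'|^2\}\ \uparrow\ w(t,x',y')\quad\text{as }k\to\infty.\tag{3.4}
$$

If $\Psi(\xi')<\infty$, take $y=\Pi(x',y',x)$ at time $T$. For $M$ large, Assumption 2 gives

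$$
w_k(T,\xi')\le\Psi(\xi')+\sup_x\{L\langle\xi'\rangle|x-x'|-k|x-x'|^2\}\le(1+C/k)\Psi(\xi').\tag{3.5}
$$

**Step 2: an inequality that tolerates errors in the coefficients.** Let $\chi$ be smooth, and let $w_k-\chi$ have a local maximum at $(t,\xi')$, with $t<T$. Let $x$ attain the supremum there. Then Definition 2(ii) applies at $(t,x,\xi')$, with parameter $\eta=\xi'$, test function $\chi-kq$, and a sufficiently large ball $K$.

Fix $a'=(u,z')$, $\alpha$ and $\beta$. Write $N'=N(\xi',a')$ and

$$
\mathcal L^{\alpha,\beta}=\partial_t+\alpha\cdot D+\tfrac12\operatorname{tr}(\beta^\top D^2(\cdot)\beta).
$$

By (3.1) and (2.2), there are $y,z$ such that, with $\theta=(x,y,z)$,

$$
\mathcal L^{\alpha,\beta}\chi+f(t,\theta,u)+\frac{1+|z|^2}{k}\ge\frac k4|\theta-\theta'|^2-CkE^2 .
$$

Assumption 1 gives

$$
f(t,\theta,u)+\frac{1+|z|^2}k\le f(t,\theta',u)+L\sqrt{N'}\,|\theta-\theta'|+(L+2)|\theta-\theta'|^2+\frac{2N'}k .
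$$

For large $k$, Young's inequality yields

$$
\mathcal L^{\alpha,\beta}\chi(t,\xi')+f(t,\xi',a')\ge-\frac CkN'-CkE^2,\tag{3.6}
$$

where $E=|\alpha-b(t,\xi',a')|+|\beta-\Sigma(t,\xi',a')|$. Thus $w_k$ satisfies (3.6) in the usual viscosity sense, for arbitrary $\alpha$ and $\beta$.

**Step 3: smoothing.** Choose a smooth nondecreasing function $\vartheta$ with $\vartheta=0$ on $[0,\bar t]$ and $\vartheta(T)=1$. For small $r>0$, put $\kappa(t)=t-2r\vartheta(t)$. Let $\varrho_r$ be a smooth probability density with compact support in $(0,r)\times\{|e|<r\}$. Define

$$
\begin{aligned}
\widetilde w(s,\xi)&=\max_{(s-r)^+\le s'\le s}w_k(s',\xi),\\
\varphi_r(t,\xi)&=\iint\widetilde w(\kappa(t)+s,\xi+e)\,\varrho_r(s,e)\,ds\,de .
\end{aligned}
$$

The function $\varphi_r$ is smooth on $[0,T]\times\mathbb R^{d+n}$, satisfies (3.3), and uses only values of $w_k$ before time $T$. Since $\widetilde w(\bar t+s,\cdot)\ge w_k(\bar t,\cdot)$ for $0<s<r$,

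$$
\liminf_{r\to0}\varphi_r(\bar t,\bar\xi)\ge w_k(\bar t,\bar\xi).\tag{3.7}
$$

Fix $(t,\xi,a)$, write $N=N(\xi,a)$, and freeze the coefficients at

$$
\rho=\kappa'(t)\le1,\qquad\alpha=b(t,\xi,a)/\rho,\qquad\beta=\Sigma(t,\xi,a)/\sqrt\rho .
$$

Apply (3.6) with $a'=a$ at points within distance $4r$ of $(t,\xi)$ in each variable. At these points, $E\le o(1)\sqrt N$, $N'\le2N$, and $f$ differs from $f(t,\xi,a)$ by $o(1)N$. Here $o(1)\to0$ as $r\to0$, uniformly in $(t,\xi,a)$. Since $f\ge cN$, for $r$ small depending on $k$ we get

$$
\mathcal L^{\alpha,\beta}w_k\ge-(1+C/k)f(t,\xi,a)\tag{3.8}
$$

in the viscosity sense on this neighborhood, at times before $T$.

Inequality (3.8) has constant coefficients and a constant right side. It passes to $\widetilde w$ on the region of integration, because a test function for $\widetilde w$ translates in time to a test function for $w_k$. It then holds in distributions (see Ishii 1995). Indeed, the sup-convolutions of $\widetilde w$ satisfy it almost everywhere on smaller sets, their Hessians have nonnegative singular parts, and they decrease to $\widetilde w$. Integrating against $\varrho_r$ and multiplying by $\rho$, we find

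$$
\mathcal D^a\varphi_r\ge-(1+C_1/k)f\qquad\text{for all }(t,\xi,a).\tag{3.9}
$$

Finally, $w_k$ is usc and $w_k(T,\cdot)$ is continuous. After increasing $C_1$, (3.5) shows that on any given compact set, for all sufficiently small $r$,

$$
\varphi_r(T,\cdot)\le(1+C_1/k)\Psi.\tag{3.10}
$$

**Step 4: logarithmic cutoff.** Let $\zeta$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $R$, the function $\zeta_R(\xi)=\zeta(\log\langle\xi\rangle/\log R)$ satisfies

$$
\langle\xi\rangle|D\zeta_R|+\langle\xi\rangle^2|D^2\zeta_R|\le C/\log R .
$$

By the product rule, (3.3) and (3.9),

$$
\mathcal D^a(\zeta_R\varphi_r)\ge-\Big(1+\frac{C_1}k\Big)f-\frac{Ck}{\log R}N\ge-\Big(1+\frac{2C_1}k\Big)f,
$$

provided that $R$ is large in terms of $k$. Fix such an $R\ge\langle\bar\xi\rangle$, and take $r$ so small that (3.10) holds on the support of $\zeta_R$. Then

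$$
\varphi=(1+3C_1/k)^{-1}\zeta_R\,\varphi_r
$$

is a strict element of $\mathcal S$. Let $r\to0$ and then $k\to\infty$. The claim follows from (3.7) and (3.4). $\square$

We can now prove the main result.

**Theorem 4.** *Let Assumptions 1–3 hold.*

*(i) If $w_1\in\mathcal W$ is a subsolution and $w_2\in\mathcal W$ is a supersolution of (2.7), then $w_1\le w_2$ on $[0,T)\times\mathbb R^{d+n}$.*

*(ii) The value $V$ is the unique viscosity solution of (2.7) in $\mathcal W$.*

*(iii) For $t<T$, we have $V=\sup_{\varphi\in\mathcal S}\varphi$.*

**Proof.** For (i), subtract a constant from $\psi$ and normalize, so that (2.3) holds and $w_1,w_2\ge0$. Let $\varphi\in\mathcal S$ be strict. If $(w_2)_*-\varphi$ is negative somewhere, it attains a negative minimum, because $\varphi$ has compact support. If this happens at time $T$, then $(w_2)_*<\varphi\le\Psi$ there. Definition 1 thus applies in every case, and it contradicts strictness. Hence $\varphi\le w_2$, and Theorem 3 gives (i).

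Part (ii) follows from (i) and Theorem 2. Part (iii) follows from (2.8) and Theorem 3 applied to $V$. $\square$

The new test agrees with the usual one on finite continuous functions.

**Proposition 1.** *Let $w\in\mathcal W$ be finite and continuous. Then Definition 2(ii) holds if and only if $\mathcal D^aw+f\ge0$ in the usual viscosity sense for every $a$.*

**Proof.** Suppose that Definition 2(ii) holds. The proof of (3.6) does not use the terminal condition. Moreover, $w_k\to w$ locally uniformly for $t<T$, by (3.4) and the choice $y=y'$ in the definition of $w_k$. Take $E=0$ in (3.6) and let $k\to\infty$.

Conversely, let $a$ be constant. For a continuous viscosity subsolution of the linear equation $\mathcal D^aw+f=0$ with Lipschitz coefficients, $w(s,\xi_s)+\int^sf$ is a local submartingale (Lions 1983). By conditioning, this remains true for constant $u$ and simple $Z$. Approximation of $Z$ in $L^2$ and localization then give (2.6) for $w$, whenever $u$ is constant and the state is bounded up to $\tau$. Apart from lower semicontinuity, this is the only property of $V$ used in Step 3 of Theorem 2. $\square$

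## 4 Connections with Time-Inconsistent Control Problems

In this section and the next, $f$ and $G$ are the original costs, without normalization.

### 4.1 Relationship with Peng (1993)

**Theorem 5.** *Let Assumptions 1–3 hold with $\Psi$ given by (2.1). Let $\gamma$ be continuous, and let $t<T$.*

*(i) With $V$ the unique viscosity solution of (2.7) in $\mathcal W$,*

$$
v(t,x)=\inf_y\{\gamma(y)+V(t,x,y)\}.
$$

*(ii) A control $u$ is optimal for (1.2) if and only if $Y_t$ minimizes $\gamma+V(t,x,\cdot)$ and there are $\varphi_j\in\mathcal S$ such that*

$$
\mathbb E\Big[\int_t^T(f+\mathcal D^{u_s,Z_s}\varphi_j)\,ds+G(X_T)-\varphi_j(T,X_T,Y_T)\Big]\longrightarrow0 .
$$

*(iii) If $u$ is optimal, then for every $s\in[t,T)$,*

$$
\mathbb E_s\Big[\int_s^Tf\,dr+G(X_T)\Big]=V(s,X_s,Y_s)\quad\text{a.s.}
$$

**Proof.** The augmented trajectories of finite cost are exactly the solutions of (1.1). Hence $v=\inf_y(\gamma+V_0)$. Since $\gamma$ is continuous, we may replace $V_0$ by $V$, which proves (i).

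It follows that $u$ is optimal exactly when $Y_t$ is a minimizer and $J=V(t,x,Y_t)$. By (2.8) and Theorem 4(iii), this equality is equivalent to the convergence in (ii).

In (iii), the inequality $\ge$ is Theorem 1(i). By (2.6) and $J=V(t,x,Y_t)$, the two sides have the same expectation. $\square$

Part (iii) is the form of Bellman's principle that holds for (1.2). An optimal control remains optimal among the continuations that deliver the same value $Y_s$.

### 4.2 Comparison with earlier approaches

When $U$ is a single point and $\gamma=0$, the function $V$ equals $v$ on the graph of $g(t,x)=Y_t^{t,x}$ and is infinite elsewhere. The pair $(v,g)$ is the probabilistic solution of the gradient-coupled system that Xu and Yang obtain once the feedback is fixed. Theorem 4 characterizes this pair without their differentiability assumption, and it allows a quadratic coupling term.

The convexity found in the Lipschitz theory is a special case of the following bound.

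**Proposition 2.** *Let Assumptions 1–3 hold, and fix $(t,x)$ with $t<T$. Suppose that, for some $u\in U$ and $\Lambda\in\mathbb R$,*

$$
\limsup_{|z|\to\infty}f(t,x,y,z,u)/|z|^2\le\Lambda\quad\text{for all }y .
$$

*Then $y\mapsto V(t,x,y)+\Lambda|y|^2$ is convex.*

**Proof.** Let $\varphi\in\mathcal S$, and let $e\in\mathbb R^n$ be a unit vector. In $\mathcal D^a\varphi+f\ge0$, take $z$ with first column $re$ and all other columns zero. Divide by $r^2$ and let $r\to\infty$. This gives $e^\top\varphi_{yy}e\ge-2\Lambda$. Now apply Theorem 4(iii). $\square$

## 5 Applications and Examples

### 5.1 The mean-variance model

Let $U=\mathbb R$ and $dX=(rX+\sigma\vartheta u)\,ds+\sigma u\,dB$, with constants $\sigma,\vartheta\ne0$. After the transformation of Xu and Yang, the mean-variance problem has

$$
h=0,\quad\Phi(x)=x,\quad f=\tfrac\lambda2z^2,\quad G(x)=-x,\quad\gamma=0,\qquad\lambda>0 .
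$$

The control is unbounded, enters the diffusion and carries no direct cost. Nevertheless, Assumption 3 holds with

$$
\psi=\varepsilon e^{\nu t}x^2-\tfrac\lambda4e^{-t}y^2+k(t-T-1),
$$

where $\nu+2r>\vartheta^2$, $\varepsilon>0$ is small and $k$ is large. Put $\tau=T-t$. The efficient frontier of Zhou and Li (2000) identifies the unique solution of (2.7), and Theorem 5 gives the value:

$$
V=-y+\frac\lambda2\,\frac{(y-xe^{r\tau})^2}{e^{\vartheta^2\tau}-1},\qquad
-v=xe^{r\tau}+\frac{e^{\vartheta^2\tau}-1}{2\lambda}.
$$

The extended HJB system gives the strictly smaller reward $xe^{r\tau}+\vartheta^2\tau/(2\lambda)$. This is the equilibrium reward, so that system does not compute (1.2) in this model.

### 5.2 A nonconvex value function

Let $n=m=1$, $T=1$ and $U=[-1,1]$. Take

$$
\mu=\sigma=\Phi=G=0,\qquad h=u,\qquad f=z^2-y^2,\qquad\gamma(y)=y^2 .
$$

Every solution of (1.1) satisfies $|Y_s|\le T-s$. With $\tau=T-t$, put

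$$
w_0(\tau,y)=\tfrac13|y|^3-\tfrac1{12}(\tau+|y|)^3 .
$$

The function $w_0+y^2$ is strictly convex on $y\ge0$. Its minimizer $\ell\in(0,\tau)$ solves $\ell^2+2\ell=(\tau+\ell)^2/4$. We claim that

$$
V(t,y)=\begin{cases}
w_0(\tau,\ell)+\ell^2-y^2,&|y|\le\ell,\\
w_0(\tau,y),&\ell\le|y|\le\tau,\\
+\infty,&|y|>\tau .
\end{cases}\tag{5.1}
$$

For the upper bound, move away from zero at unit speed with $Z=0$ until $|Y_s|=T-s$, and then follow this boundary. The cost is $w_0$. If $|y|<\ell$, first steer $Y$ as a martingale to $\pm\ell$ in a short time. This costs $\ell^2-y^2$ in the limit.

For the lower bound, let $w$ be given by the first two lines of (5.1), with the second continued to $|y|>\tau$. Then $w$ is $C^1$, and $w_{yy}\ge-2$ in distributions. The quantity $\partial_tw-|w_y|-y^2$ vanishes for $\ell\le|y|\le\tau$. It equals $\ell^2+2\ell-y^2-2|y|\ge0$ for $|y|\le\ell$. Itô's formula for mollifications of $w$ now gives $J\ge w$, which proves (5.1).

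Thus $V$ is strictly concave near zero, and the constant $\Lambda=1$ in Proposition 2 cannot be lowered. Since $w_0\ge-\tau^3/3$ on $[-\tau,\tau]$,

$$
v=w_0(\tau,\ell)+\ell^2>-\tau^3/3 .
$$

Two natural reductions miss this value.

* The linear scalarizations $\inf_y(V+py)$, $p\in\mathbb R$, determine only the convex envelope of $V$. This envelope equals $-\tau^3/3$ on $[-\tau,\tau]$, so it gives the value $-\tau^3/3$.
* Replace $z^2$ by the Lipschitz function $\min(z^2,j|z|)$. Steering $Y$ from $0$ to $\pm(\tau-\varepsilon)$ in time $\varepsilon$ then costs at most $j\tau\sqrt\varepsilon$. The value is $-\tau^3/3$ for every $j$, although these costs increase to $f$.

## 6 Conclusion

Under Assumptions 1–3, the value of Peng's problem is obtained from the unique solution of one scalar HJB equation by a finite-dimensional minimization. The equation determines the attainable values of the backward state together with the cost of attaining each of them. Neither the domain nor boundary data on it have to be found in advance.

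The proofs use two structural restrictions. First, the forward equation does not depend on $(Y,Z)$, which lets us prescribe $Y_\tau$ after $X_\tau$ is known. Second, the cost grows at most quadratically in $z$. If $f/|z|^2\to+\infty$, the test (3.1) becomes vacuous. Fully coupled systems and superquadratic costs are not covered here.
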